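# COHERENCE OF EXPECTED SHORTFALL CONDITIONAL ON OWN PAST RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when expected shortfall remains subadditive if each portfolio is conditioned on its own lagged returns. Take a stationary market with at least two assets, short sales, and a positive density for the lagged returns. Subadditivity holds exactly when conditional expected shortfall is one sublinear function of the portfolio weights and the lagged returns together. Every curve is then convex in the lagged returns, and any two curves differ by a bounded function. We give converse constructions for one lag and for two assets. In a factor market with infinitely many independent martingale difference idiosyncratic returns, under a uniform variance condition, subadditivity forces every curve to be flat. For centred, conditionally Gaussian returns we find the sharp factor by which merging portfolios can increase average capital.

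*Key words:* Conditional Expected Shortfall, Coherence, Subadditivity, Time Series, News Impact Curve, Aggregation, Factor Model.

*JEL Classification:* C14, C22, D81, G10, G28.

## 1 Introduction

A main argument for expected shortfall (ES) is its subadditivity (Artzner, Delbaen, Eber and Heath (1999), Acerbi and Tasche (2002)). When each desk of a bank respects its limit, the bank respects the sum of the limits. A daily risk figure should also react to recent events. Scaillet (2004) therefore conditions the ES of a return on lagged values of that same return, and estimates the resulting curve by kernel smoothing (see also Cai and Wang (2008) and Kato (2012)). He reports U-shaped curves for two stock indices, decreasing curves for two others, and an inverted U in a surface based on two lags.

These two aims can conflict. Conditional ES is subadditive when all positions are conditioned on the same information. With own lags, two desks and their sum use three different information sets. We ask in which markets subadditivity survives, and which shapes of the curve are compatible with it. The question concerns the true conditional ES, so the answer does not depend on a kernel or a bandwidth.

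When the lagged returns have a positive density and short sales are allowed, we obtain a necessary and sufficient condition. It shows that convexity in the portfolio weights forces convexity in the *lagged returns*. It also forces all portfolios to have the same slopes at infinity. For one lag and integrable returns, we determine all the curves that can occur, apart from one boundary case. We then show that, in a large factor market with well-behaved idiosyncratic risk, conditional ES can be subadditive only if it does not react to the past at all. Under a conditional density assumption and strong mixing, this remains true when each portfolio uses its entire own past.

Conditional coherence is usually studied for a fixed information set, as in Detlefsen and Scandolo (2005). Lütkepohl (1984) and Nijman and Sentana (1996) describe how aggregation changes linear forecasts and GARCH dynamics. Holzmann and Eulert (2014) study the effect of enlarging the information set. Manganelli, Ceci and Vecchiato (2002) differentiate univariate GARCH variances with respect to portfolio weights, and Francq and Zakoïan (2015) compare univariate and multivariate methods for conditional VaR. The closest work on coherence is Aichele, Cialenco, Jelito and Pitera (2025). They characterize coherent *estimators* and show that plug-in estimators of a coherent risk measure can fail to be subadditive. The failure studied here persists when the law of the returns is known. We have not found it characterized before.

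Section 2 sets out the notation and Section 3 states the results. Section 4 applies them to standard models and to the index curves just mentioned. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Framework

Let $\{R_t, t\in\mathbb Z\}$ be a strictly stationary process of returns on $k\ge2$ assets. Fix a loss probability $p\in(0,1/2)$ and lags $0<\tau_1<\dots<\tau_n$. For a portfolio $w\in\mathbb R^k$, put
$$Y^w_t=w'R_t,\qquad Z^w_t=(Y^w_{t-\tau_1},\dots,Y^w_{t-\tau_n})'.$$

The ES of an integrable loss $L$ is
$$ES(L)=\min_{q\in\mathbb R}\{q+p^{-1}E(L-q)^+\}.\tag{1}$$
The minimum is attained at every $q$ with $P[L>q]\le p\le P[L\ge q]$ (Rockafellar and Uryasev (2002)). For a continuous law this is the mean loss beyond VaR. We have $EL\le ES(L)\le p^{-1}EL^+$.

We assume $E[\,|Y^w_t|\mid Z^w_t]<\infty$ a.s. The *curve* of $w$ and the corresponding risk figure are
$$m_w(\zeta)=ES(-Y^w_t\mid Z^w_t=\zeta),\qquad \rho^w_t=m_w(Z^w_t).$$
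The curve is the ES analogue of the news impact curve of Engle and Ng (1993). Positive homogeneity and translation invariance of the risk figure are automatic. We call the market *coherent* if
$$\rho^{v+w}_t\le\rho^v_t+\rho^w_t\quad\text{a.s., for all }v,w\in\mathbb R^k.\tag{2}$$

**Assumption 1 (lagged returns)** *The $k\times n$ matrix $\mathbf R_t=(R_{t-\tau_1},\dots,R_{t-\tau_n})$ has an a.e. positive density on $\mathbb R^{kn}$.*

No smoothness is required. Curves are defined up to null sets, and we use continuous versions when they exist. A function is *sublinear* if it is positively homogeneous and subadditive. The *recession function* of a convex $g$ is $r(x)=\lim_{j\to\infty}g(jx)/j$. It gives the slopes of $g$ at infinity, is sublinear, and satisfies $g(x+y)\le g(x)+r(y)$ (Rockafellar (1970), Theorem 8.5).

## 3 Coherent markets

### 3.1 Characterization

**Proposition 1** *Let Assumption 1 hold.*

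*(a) The market is coherent if and only if there is a sublinear function $M:\mathbb R^k\times\mathbb R^n\to\mathbb R$ such that $m_w=M(w,\cdot)$ a.e. for every $w\ne0$. In that case every curve is convex, and $r=M(0,\cdot)$ satisfies*
$$-M(-w,0)\le m_w(\zeta)-r(\zeta)\le M(w,0).\tag{3}$$

*(b) If (2) is required only for portfolios whose weights are all positive, the curves of these portfolios are still convex and share one recession function, possibly with infinite values.*

Proof: see Appendix.

Equivalently, a coherent market has a compact convex set $\mathcal K\subset\mathbb R^k\times\mathbb R^n$ such that
$$m_w(\zeta)=\max_{(\mu,a)\in\mathcal K}\{-w'\mu-a'\zeta\}.$$
The risk figure is the worst loss over a set of scenarios $R_t=\mu+\sum_j a_jR_{t-\tau_j}$. In each scenario all assets have the same autoregressive coefficients.

The reason for convexity in $\zeta$ is that two almost identical portfolios can have quite different lagged returns. This happens after a large move of the asset in which they differ.

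By (3), one portfolio fixes the slopes of all the others. In particular, **if one nonzero portfolio of a coherent market has a bounded curve, all curves are flat**. Indeed $r=0$, and a bounded convex function is constant. A single i.i.d. asset is enough to trigger this.

### 3.2 Attainable curves

Coherent markets with nonconstant curves exist. Suppose
$$R_t=\mathbf R_tA_t+B_t,\tag{4}$$
where $(A_t,B_t)\in\mathbb R^n\times\mathbb R^k$ is integrable and independent of past returns. Then $m_w(\zeta)=ES(-A_t'\zeta-w'B_t)$, which is sublinear in $(w,\zeta)$.

For one lag this family produces essentially every possibility. Given slopes $s_-\le s_+$, define
$$r(\zeta)=\max(s_-\zeta,s_+\zeta),\qquad \Lambda=p(s_+-s_-)+\min_{s_-\le s\le s_+}|s|.$$

**Proposition 2** *Let $n=\tau_1=1$, and let $m_1,\dots,m_k$ be real functions.*

*(a) Suppose they are the curves of the $k$ assets in a coherent market with integrable returns satisfying Assumption 1. Then they are convex, and there are common slopes $s_\pm$ with $\Lambda\le1$ such that every $m_i-r$ is bounded.*

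*(b) Conversely, suppose they are convex, every $m_i-r$ is bounded, and $\Lambda<1$. Then they are the asset curves of such a market. It can be chosen Markov and strong mixing at a geometric rate.*

Proof: see Appendix.

For two assets there is a converse with any number of lags, provided the slopes are symmetric.

**Proposition 3** *Let $k=2$. Let $m_1,m_2$ be convex functions on $\mathbb R^n$ within bounded distance of the same seminorm $r$. Then they are the asset curves of a coherent, geometrically strong mixing market in which the law of $\mathbf R_t$ charges every set of positive Lebesgue measure.*

Proof: see Appendix.

This market has an atom, so it does not satisfy Assumption 1, and its returns need not be unconditionally integrable. However, the necessity part of Proposition 1 uses only the stated property of $\mathbf R_t$.

### 3.3 Conditioning on the entire past

The restrictions are not caused by truncating the past. Let $\rho^w_t$ now be the ES of $-Y^w_t$ given $Y^w_{t-1},Y^w_{t-2},\dots$, assuming conditional integrability. Coherence is again defined by (2).

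**Assumption 2 (entire past)** *Given $R_{t-1},R_{t-2},\dots$, the vector $R_t$ has an a.e. positive density.*

**Proposition 4** *Let Assumption 2 hold and let the market be coherent for the entire past. Fix $n$ and nonzero portfolios $v,w$. For almost every value of the returns older than $n$ periods, view $\rho^v_t$ and $\rho^w_t$ as functions of the $n$ latest own returns. These functions agree a.e. with convex functions whose difference is bounded.*

Proof: see Appendix.

### 3.4 Diversifiable markets

We now take infinitely many assets with a factor structure, as in Ross (1976). Each portfolio holds finitely many of them.

**Assumption 3 (idiosyncratic risk)**

*(a) $R^i_t=\beta_i'f_t+\varepsilon^i_t$ for $i=1,2,\dots$, where $f_t\in\mathbb R^d$.*

*(b) The processes $\varepsilon^i$ are mutually independent stationary martingale difference sequences.*

*(c) The variables $(\varepsilon^i_t)^2$, $i\ge1$, are uniformly integrable, and $\inf_iE(\varepsilon^i_t)^2>0$.*

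**Proposition 5** *Let Assumption 3 hold and let every finite submarket be coherent. Suppose either that*

*(i) finitely many lags are used and every finite submarket satisfies Assumption 1, or that*

*(ii) the entire past is used and every finite submarket is strong mixing and satisfies Assumption 2.*

*Then $\rho^w_t$ is a.s. constant for every portfolio $w$.*

Proof: see Appendix.

So in such a market, if the conditional ES of even one portfolio responds to its past, some pair of portfolios violates subadditivity with positive probability. Diversification produces portfolios that are nearly Gaussian white noise, and (3) passes their zero slopes on to all other portfolios.

Some moment condition is needed. Take one lag and independent stationary copies of
$$Y_t=\{(1+Y_{t-1}^2)/2\}^{1/2}\,\varepsilon_t,$$
where the $\varepsilon_t$ are i.i.d. Student with two degrees of freedom (compare Spanos (1994)). The pair $(Y_t,Y_{t-1})$ is isotropic Cauchy. For a portfolio $w$, the pair is therefore isotropic Cauchy with scale $\|w\|_1$. Since $ES(\varepsilon_t)=\{2(1-p)/p\}^{1/2}$, we get
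$$m_w(\zeta)=\Big\{\frac{1-p}{p}\,(\|w\|_1^2+\zeta^2)\Big\}^{1/2}.$$
This is a norm in $(w,\zeta)$. The market has infinitely many independent assets and U-shaped curves, and it is coherent.

### 3.5 Size of the violation

Let $\varphi$ be the standard Gaussian density and $z_p$ its upper $p$-quantile.

**Proposition 6** *Suppose $R_t$ is integrable, and centred Gaussian given some $\sigma$-field containing all past returns. For any finite set of lags, or for the entire past,*
$$E\rho_t^{w_1+\dots+w_J}\le e^{z_p^2/2}\sum_{j=1}^JE\rho_t^{w_j}.$$
*The constant is sharp, already for $J=k=2$ and finitely dependent returns satisfying Assumptions 1 and 2. It is approached by markets in which (2) fails with probability tending to one.*

Proof: see Appendix.

The constant is about $3.9$ for $p=5\%$, $6.8$ for $p=2.5\%$, and $15$ for $p=1\%$.

## 4 Illustration

We begin with standard models. Assumption 1 is in force for finitely many lags, and Assumption 2 for the entire past. Put $c_p=\varphi(z_p)/p$.

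*Gaussian returns.* With finitely many lags the curves are affine. The market is coherent if and only if all portfolios have the same regression coefficients on their own lags. Necessity follows from (3). Conversely, with common coefficients $a$, the residual standard deviation is that of $w'(R_t-\mathbf R_ta)$, which is a seminorm in $w$.

*GARCH.* Use the entire past and Gaussian innovations. A GARCH(1,1) asset with parameters $\alpha>0$ and $\beta$ has recession function $c_p(\alpha\sum_{j\le n}\beta^{j-1}\zeta_j^2)^{1/2}$. The constant correlation model of Bollerslev (1990) can thus be coherent only if all assets have the same $\alpha$ and the same $\beta$. In the scalar version of the BEKK model of Engle and Kroner (1995), with intercept matrix $\Omega$,
$$\rho^w_t=c_p\Big\{\frac{w'\Omega w}{1-\beta}+\alpha\sum_{j\ge1}\beta^{j-1}(Y^w_{t-j})^2\Big\}^{1/2}.$$
This is a norm in $w$, so the model is coherent.

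*Leverage.* If the conditional laws are symmetric about zero, then $m_{-w}(\zeta)=m_w(-\zeta)$, and the common recession function must be even. A market containing an asset that follows the model of Glosten, Jagannathan and Runkle (1993), with symmetric innovations and a nonzero asymmetry term, is therefore never coherent for the entire past.

*Regime switching.* If a hidden chain selects one of finitely many Gaussian laws, the curves are bounded. With finitely many lags, coherence forces them all to be flat.

*Stochastic volatility.* The same conclusion holds if one asset is $\sigma_t\varepsilon_t$, where $\log\sigma_t$ is a Gaussian AR(1) with variance $s^2>0$ and coefficient $|\phi|<1$, independent of the Gaussian noise $\varepsilon_t$. Its risk figure lies between $0$ and $p^{-1}E[\sigma_t\mid Z_t]$, so its $L^\kappa$ norm is $O(e^{\kappa\phi^2s^2/2})$ as $\kappa\to\infty$. If $r\neq0$, then (3) bounds it below by $(a'Z_t)^+-C$ for some $a\ne0$. The $L^\kappa$ norm of $(a'Z_t)^+$ is at least of order $e^{\kappa s^2/2}$, a contradiction.

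We now turn to the index curves of Scaillet (2004). The U-shapes of CAC40 and Nikkei225 have the curvature that coherence requires. The inverted U in the two-lag surface of CAC40 does not. If it is a feature of the true surface, then under Assumption 1 some portfolios of CAC40 and any second asset violate (2).

The one-lag curves of S&P500 and DJI decrease. In a coherent market containing them and an index with a U-shaped curve, they would have to turn upward for larger returns. These remarks are conditional on the reported shapes, which are estimates over the interquartile range.

## 5 Concluding remarks

Conditioning on own lagged returns preserves the subadditivity of ES only under strong restrictions. Under our assumptions the curves must be convex with common slopes at infinity, and in a diversifiable market they must be flat. A bank that needs risk figures which both react to the market and add up can condition all its desks on the same variables, such as the lagged returns of an index.

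We have not settled the boundary $\Lambda=1$ in Proposition 2. With several lags, we have not listed the attainable asset curves when the slopes are asymmetric or when there are more than two assets. Finally, Propositions 1, 4 and 5 rely on unbounded returns. They show that violations have positive probability, but not how frequent they are in a given model.

## APPENDIX

We first solve a functional inequality. Step 2 below is a measurable version of the theorem of Kuczma (1970) on almost convex functions, and we include its proof.

**Lemma** *Let $V\subset\mathbb R^k$ be closed under rational linear combinations and contain two non-parallel vectors. For $w\in V\setminus\{0\}$, let $g_w$ be a real Borel function on $\mathbb R^n$. Suppose that*
$$g_{\lambda w}(\lambda x)=\lambda g_w(x)\quad\text{for a.e. }x,\text{ for each rational }\lambda>0,\tag{5}$$
$$g_{v+w}(x+y)\le g_v(x)+g_w(y)\quad\text{for a.e. }(x,y),\text{ if }v,w\text{ are not parallel.}\tag{6}$$
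*Then each $g_w$ agrees a.e. with a convex function $M(w,\cdot)$. These functions have a common finite recession function $r$. With $M(0,\cdot)=r$, the function $M$ is subadditive on $V\times\mathbb R^n$.*

**Proof of the Lemma**

*Step 1: parallel portfolios.* Let $v,w$ be nonzero and parallel, with $v+w\ne0$. Take $u\in V$ not parallel to them, and a rational $\eta>0$. None of the pairs $(v+\eta u,w-\eta u)$, $(v,\eta u)$, $(w,-\eta u)$ is parallel.

Apply (6) to these pairs at the points $(x+\eta z,y-\eta z)$, $(x,\eta z)$ and $(y,-\eta z)$. Each point is a surjective linear function of $(x,y,z)$. Using (5), we get for a.e. $(x,y,z)$
$$g_{v+w}(x+y)\le g_v(x)+g_w(y)+\eta\{g_u(z)+g_{-u}(-z)\}.$$
Let $\eta\to0$. Thus (6) holds whenever $v$, $w$ and $v+w$ are nonzero.

*Step 2: convexity.* Write $g=g_w$. Step 1 with $v=w$, together with (5), gives
$$2g(x)\le g(x+h)+g(x-h)\quad\text{for a.e. }(x,h).\tag{7}$$

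Let $A_j=\{x:|x|\le j,\ g(x)\le j\}$, and let $\psi_j(x)$ be the Lebesgue measure of $\{h:x\pm h\in A_j\}$. This is a convolution of indicators evaluated at $2x$, so it is continuous. It increases to infinity with $j$ at every $x$. By (7), $g\le j$ a.e. on the open set $\{\psi_j>0\}$. Hence $g$ is locally essentially bounded above.

Fixing one $x$ at which (7) holds for a.e. $h$ then gives a local essential lower bound. The mollifications of $g$ are therefore well defined. They are continuous and satisfy (7), so they are convex, and they converge to $g$ a.e. Convex functions that converge on a dense set converge everywhere to a convex function (Rockafellar (1970), Theorem 10.8). Call the limit $M(w,\cdot)$.

*Step 3: the zero portfolio.* By continuity, (5) and (6) hold at every point for the convex versions. For $v\ne w$ we have $M(v,x)\le M(w,x)+M(v-w,0)$. So all these functions have the same recession function, namely $r(x)=\lim_jM(u/j,x)$ for any $u\ne0$.

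For $u$ not parallel to $v$,
$$M(u/j,x+y)\le M(v+u/j,x)+M(-v,y)\le M(v,x)+M(-v,y)+M(u,0)/j.$$
Hence $r(x+y)\le M(v,x)+M(-v,y)$, and $r$ is finite. The remaining cases of subadditivity are $M(v,x+y)\le M(v,x)+r(y)$ and $r(x+y)\le r(x)+r(y)$. Both are properties of recession functions. ∎

**Proof of Proposition 1**

(a) If $v,w$ are not parallel, the law of $(Z^v_t,Z^w_t)$ charges every set of positive Lebesgue measure. Since $Z^{v+w}_t=Z^v_t+Z^w_t$, inequality (2) gives (6) for $g_w=m_w$. Homogeneity of ES gives (5) for every real $\lambda>0$. The Lemma with $V=\mathbb R^k$ yields a sublinear $M$, and (3) follows from its subadditivity.

Conversely, $Z^w_t$ has a density for $w\neq0$, so $\rho^w_t=M(w,Z^w_t)$ a.s. This identity is trivial for $w=0$. It implies (2).

(b) Let $w$ have positive weights. Choose $u$ not parallel to $w$ such that $w\pm u$ have positive weights. Split $2(1+\eta)w$ into $w+\eta(w+u)$ and $w+\eta(w-u)$. As in Step 1, for a.e. $(x,y,z)$,
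$$2(1+\eta)\,m_w\Big(\frac{x+y}{2(1+\eta)}\Big)\le m_w(x)+m_w(y)+\eta\{m_{w+u}(z)+m_{w-u}(-z)\}.$$
As $\eta\to0$, the dilations of a measurable function converge to it locally in measure, hence a.e. along a subsequence. This gives (7), and Step 2 gives convexity.

For non-parallel positive $v,w$ and small $\eta$, we have $m_v(x)\le\eta\,m_w(x/\eta)+m_{v-\eta w}(0)$. The recession function of $m_v$ is thus at most that of $m_w$, and by symmetry they are equal. For parallel portfolios this follows from homogeneity. ∎

**Proof of Proposition 2**

(a) Only $\Lambda\le1$ remains to be shown. For a loss $L$, let $\ell^+=ES(L)$ and $\ell^-=-ES(-L)$ be the means of its upper and lower tails of probability $p$. Then
$$E|L|\ge p(\ell^+-\ell^-)+\max(0,\ell^-,-\ell^+).$$
If $\ell^-\le0\le\ell^+$, this holds because the two tails are disjoint. If $\ell^->0$, it follows from $EL\ge p\ell^++(1-p)\ell^-$. The case $\ell^+<0$ is symmetric.

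Take an asset $w$, write $Y_t=Y^w_t$, and condition on $Y_{t-1}=\zeta$. Then $\ell^+=M(w,\zeta)$ and $\ell^-=-M(-w,-\zeta)$. By (3), these differ from $\max(s_-\zeta,s_+\zeta)$ and $\min(s_-\zeta,s_+\zeta)$ by bounded amounts. Hence, for some $C\ge0$,
$$E[\,|Y_t|\mid Y_{t-1}]\ge\Lambda|Y_{t-1}|-C.$$
Suppose $\Lambda>1$ and take $K>C/(\Lambda-1)$. Since $Y_{t-1}$ is unbounded, Jensen's inequality gives
$$E(|Y_t|-K)^+\ge E(\Lambda|Y_{t-1}|-C-K)^+>E(|Y_{t-1}|-K)^+.$$
This contradicts stationarity.

(b) If $s_-=s_+=s$, each $m_i$ is affine with slope $s$, and $|s|<1$. Take $R_t=-sR_{t-1}+B_t$, with i.i.d. nondegenerate Gaussian $B_t$ of suitable mean.

Now let $s_-<s_+$. Choose $s\in(s_-,s_+)$ with $|s|+p(s_+-s_-)<1$. The second derivative of $m_i$, as a measure, is $s_+-s_-$ times the law of a random variable $\xi_i$. Boundedness of $m_i-r$ makes $\xi_i$ integrable. Comparing second derivatives and slopes at infinity, we find a constant $c_i$ such that
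$$m_i(\zeta)=c_i+s\zeta+(s_+-s)E(\zeta-\xi_i)^++(s-s_-)E(\xi_i-\zeta)^+.\tag{8}$$

Fix $\delta\in(0,p)$. Let $J$ take the values $+,-,0$ with probabilities $\delta,\delta,1-2\delta$. Let $N_i$ be Gaussian with unit variance and $P[N_i>0]=(p-\delta)/(1-2\delta)$. Take $J$ and all the $\xi_i$ and $N_i$ independent. Define
$$D_i(\zeta)=\frac p\delta\,(s_\pm-s)(\zeta-\xi_i)\ \text{ if }J=\pm,\qquad D_i(\zeta)=N_i\ \text{ if }J=0.$$
For every $\zeta$ we have $P[D_i(\zeta)>0]\le p\le P[D_i(\zeta)\ge0]$. So $ES(D_i(\zeta))=p^{-1}ED_i(\zeta)^+$, which equals the last two terms of (8) plus a constant.

With i.i.d. copies over time, set
$$-R^i_t=b_i+sR^i_{t-1}+D_{i,t}(R^i_{t-1}),$$
and choose $b_i$ so that asset $i$ has the curve $m_i$. The regime $J$ is common to all assets. This is therefore a recursion of the form (4), with scalar $A_t$, integrable $B_t$, and
$$E|A_t|\le|s|+p(s_+-s_-)<1.$$
It has the integrable stationary solution $R_t=\sum_{j\ge0}A_t\cdots A_{t-j+1}B_{t-j}$, which is coherent.

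Choose $\delta$ so that $A_t\ne0$ when $J_t\ne0$. This excludes at most two values. On $\{J_t=0\}$, the law of $R_t$ has a positive density. On $\{J_t\neq0\}$, the recursion preserves absolute continuity. The mass of the singular part of the stationary law is thus at most $2\delta$ times itself, so it is zero. Assumption 1 follows.

The Gaussian regime makes the chain irreducible and aperiodic, with all compact sets small. The function $1+|x|$ satisfies a geometric drift condition. By Theorem 15.0.1 of Meyn and Tweedie (1993), the $j$-step law from $x$ is within $C(1+|x|)\theta^j$ of the stationary law in total variation, for some $\theta<1$. Integrating over $x$ gives geometric strong mixing. ∎

**Proof of Proposition 3**

Let $|m_i-r|\le C$, and write $r$ as the support function of a symmetric compact convex set $D$. The convex conjugate $m_i^*$ has domain $D$ and satisfies $|m_i^*|\le C$ there. Define
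$$N(w,\zeta)=\sup\{b'w+a'\zeta:\ a\in D,\ \ m_i^*(-a)-C\le b_i\le C-m_i^*(a),\ i=1,2\}.$$
Each interval for $b_i$ contains zero, and the set of pairs $(b,a)$ is bounded and symmetric. Hence $N$ is a seminorm, and $N(e_i,\zeta)=m_i(\zeta)+C$ for the unit vectors $e_i$.

Every seminorm on the plane equals $\int|w'u|\,\nu(du)$ for a unique finite symmetric measure $\nu$ on the unit circle (see Bolker (1969)). By uniqueness, $\nu$ depends weakly continuously on the seminorm. For a lag matrix $\mathbf x$, apply this to $w\mapsto N(w,\mathbf x'w)$, and let $|\nu|$ be the total mass.

Given the past, with $\mathbf R_t=\mathbf x$, let $R_t=\mu+\xi_t$, where $\mu=(C+1,C+1)'$ and:

- with probability $1-2p$, $\xi_t=0$;
- with probability $p$, $\xi_t=2|\nu|U$ with $U$ of law $\nu/|\nu|$ (and $\xi_t=0$ if $\nu=0$);
- with probability $p$, $\xi_t$ is $\sqrt{2\pi}$ times a standard Gaussian vector.

Given the past, $w'\xi_t$ is symmetric and has zero as an upper $p$-quantile. Moreover,
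$$p^{-1}E[(w'\xi_t)^+\mid\text{past}]=N(w,Z^w_t)+|w|.$$
These properties persist when we condition on $Z^w_t$ alone. By (1), $\rho^w_t=N(w,Z^w_t)+|w|-w'\mu$. The market is coherent, and the asset curves are $m_1$ and $m_2$.

From any state, the next $\tau_n$ returns all equal $\mu$ with probability at least $(1-2p)^{\tau_n}$. This Doeblin condition gives a stationary version with geometric mixing. The Gaussian regime gives the stated property of $\mathbf R_t$. ∎

**Proof of Proposition 4**

Let $V$ be the rational span of the unit vectors and of finitely many given portfolios, including $v$ and $w$. It is countable. Let $\omega$ denote the returns older than $n$ periods. By Assumption 2 and stationarity, the $n$ latest returns have an a.e. positive density given $\omega$.

For $u\in V\setminus\{0\}$, write $\rho^u_t=g_u(Z^u_t,\omega^u)$, where $Z^u_t$ holds the $n$ latest returns of $u$ and $\omega^u$ holds the older ones. Only countably many relations are involved. So for almost every $\omega$, the functions $g_u(\cdot,\omega^u)$ satisfy (5) and (6).

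The Lemma gives convex versions $M(u,\cdot)$ satisfying (3), which proves the claim. Each version is a limit of mollifications of $g_u(\cdot,\omega^u)$, so it depends measurably on $\omega^u$ alone. ∎

**Proof of Proposition 5**

In case (ii), fix $n$ and use the functions $M$ and $r$ of the preceding proof, which depend on the older returns.

Divide the assets into blocks of $d+1$. In block $l$, choose a portfolio $u_l$ of Euclidean norm one with zero factor loadings. The processes $Y^{u_l}$ are independent martingale difference sequences. Their squares are uniformly integrable, and their variances are bounded away from zero. Let $w_j$ be $u_2+\dots+u_j$, rescaled to have unit variance. By Lindeberg's theorem, $Z^{w_j}_t$ converges in law to a standard Gaussian vector $G$ in $\mathbb R^n$.

Let $\sigma_j^2$ be the conditional variance of $Y^{w_j}_t$ given the past of all the $\varepsilon^i$. It is a normalized sum of independent uniformly integrable variables, and it has mean one. The weak law of large numbers gives $\sigma_j^2\to1$ in $L^1$, and hence $\sigma_j\to1$ in $L^1$. By (1),
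$$\rho^{\pm w_j}_t\le p^{-1}E[\sigma_j\mid\text{own lags}]\le p^{-1}+\eta_j,\qquad \eta_j\ge0,\quad E\eta_j\to0.\tag{9}$$

The vector $Z^{-w_j}_t$ has mean zero, also conditionally on the older returns of $w_j$. By Jensen's inequality, $M(-w_j,0)$ is at most the mean of $\rho^{-w_j}_t$ in case (i), and at most its conditional mean given those returns in case (ii). Combining this with (3) and (9), we get
$$r(Z^{w_j}_t)\le\rho^{w_j}_t+M(-w_j,0)\le2/p+o_P(1).$$

The function $r$ is the recession function of $M(u_1,\cdot)$. It is deterministic in case (i) and depends only on the first block in case (ii). In both cases it is independent of $Z^{w_j}_t$. The set $\{x:r(x)>3/p\}$ is open, so the portmanteau theorem and Fatou's lemma show that it a.s. has probability zero under the law of $G$. It is therefore empty, and homogeneity gives $r\le0$.

For any $w\neq0$ we now have $M(w,x+y)\le M(w,x)$ for all $x,y$. Thus $M(w,\cdot)$ is constant, which proves case (i).

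In case (ii), we have shown for every $n$ that $\rho^w_t$ is a.s. a function of the returns older than $n$ periods. It is therefore measurable, up to null sets, with respect to the tail $\sigma$-field of the past. This $\sigma$-field is trivial under strong mixing. ∎

**Proof of Proposition 6**

Let $\sigma_t(w)$ be the standard deviation of $Y^w_t$ given the $\sigma$-field in the statement. Taking $q=0$ in (1) gives the upper bound below. The minimizing $q$ for the own lags is measurable with respect to that $\sigma$-field, which gives the lower bound:
$$\frac{\varphi(z_p)}p\,E\sigma_t(w)\le E\rho^w_t\le\frac{\varphi(0)}p\,E\sigma_t(w).$$
The inequality follows because $\sigma_t$ is a seminorm and $\varphi(0)/\varphi(z_p)=e^{z_p^2/2}$.

For sharpness, let $\tau$ be the smallest lag. Let the $I_t$ be Bernoulli with mean $\delta<p$, and let $\varepsilon_t,\varepsilon_t'$ be standard Gaussian, all independent. Put
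$$S_t=(I_t+\eta)\varepsilon_t,\qquad D_t=(\sqrt\eta\,I_{t+\tau}+\eta)\varepsilon'_t,$$
and take the two assets $S_t\pm D_t$. They are finitely dependent. Given past returns and all the $I_s$, they are centred Gaussian with nonsingular covariance.

Their sum $2S_t$ is i.i.d. Its conditional ES is therefore a constant, which tends to $2\delta\varphi(0)/p$ as $\eta\to0$.

For either asset $Y$, consider the events
$$F_0=\{|Y_{t-\tau}|\le\eta^{3/4}\},\qquad F_1=\{\eta^{3/4}<|Y_{t-\tau}|\le\eta^{1/4}\}.$$
As $\eta\to0$, their indicators converge a.s. to those of $\{I_{t-\tau}=0,I_t=0\}$ and $\{I_{t-\tau}=0,I_t=1\}$. Also $Y_t\to I_t\varepsilon_t$ in $L^1$. Taking $q=z_p1_{F_1}$ in (1) shows that the risk figure $\rho_t$ of this asset satisfies
$$\limsup_{\eta\to0}E\rho_t\le\frac\delta p\{(1-\delta)\varphi(z_p)+\delta\varphi(0)\}.$$
Letting $\delta\to0$ proves that the constant is sharp.

Finally, $\rho_t\ge0$ and $E[\rho_t1_{F_0}]\le p^{-1}E[|Y_t|1_{F_0}]\to0$. So both risk figures tend to zero in probability on $\{I_{t-\tau}=I_t=0\}$, while that of the sum has a positive limit. The probability that (2) fails has lower limit at least $(1-\delta)^2$, which tends to one with $\delta\to0$. ∎
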